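# Characterizing the Sample Complexity of Realizable Learning under Local Privacy Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Under non-interactive local differential privacy, the sample complexities of agnostic learning and of refutation are captured by semidefinite programs. Whether realizable learning has a characterization of the same kind was left open by Edmonds, Nikolov and Pitassi. In this paper, we show that it has none unless P = NP. For every constant $t$, it is NP-hard to decide from the truth table of a concept class whether $S$ users suffice for arbitrarily small constant error, or $S^t$ users cannot gain a constant advantage over guessing. The proof shares a viewpoint with audits of machine unlearning: a fixed-query transcript reveals membership through its alignment with a target direction. We build classes on which the error of this inference is governed by the clique number of a graph. All these classes are easy in two rounds, so deciding whether interaction helps is also NP-hard. A second reduction extends the hardness to any number of rounds, and the results carry over to statistical queries.

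## 1 Introduction

*Local Differential Privacy* (LDP) lets an analyst learn from users who randomize their own examples [1]. Deployed protocols are usually *non-interactive*: all questions are fixed before any answer arrives. The basic problem is to determine how many users such a protocol needs to learn a given concept class.

For agnostic learning, the answer is an approximate factorization norm, which can be computed from the truth table of the class in polynomial time [2, 3]. However, the *realizable* case, where some concept labels the data perfectly, has no comparable answer. Margin complexity was proposed [4] and refuted [5]. Edmonds, Nikolov and Pitassi [3] found an efficiently computable quantity for realizable *refutation*, and left realizable learning open.

In this paper, we prove the following claim:

> Unless P = NP, no quantity computable in time polynomial in the truth table of a concept class characterizes its realizable sample complexity under LDP. This holds up to any polynomial, for any fixed accuracy parameters, for improper learners, and for one round or many.

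Our audit terminology follows the work of Tang, Joshi and Kundu [6] on behavioral audits of unlearning. They represent each hypothesis by the displacement it causes in the answers to a fixed set of queries. A projection coefficient then measures how much a compliance audit reveals about membership. They also observe that a signal cannot be separated from a family of directions whose span contains it.

Both ideas have analogues in our proof. Our learner audits candidate concepts on the positive examples, then reuses the transcript to infer membership by projection. Our adversary places the signal of the negative examples in the span of decoy signals and cancels it. The learner is left with the projection, whose errors add up over the members of a clique.

## 2 Related Works

### 2.1 Locally Private Learning

Kasiviswanathan et al. [1] proved that LDP protocols and statistical query (SQ) algorithms simulate each other with polynomial overhead and the same number of rounds. We use the following model, with $\varepsilon>0$ a fixed constant throughout.

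**Definition 1 (Locally Private Learning).** Let $C\subseteq\{+,-\}^X$ with $X$ finite. A *randomizer* maps a labeled example to a random message, and its output laws on any two examples agree within a factor $e^\varepsilon$.

In an $R$-round protocol, each user holds an independent example from a distribution $\mathcal D$ and speaks once. The user's randomizer may depend on public coins and on earlier rounds. The analyst outputs any hypothesis $h:X\to\{+,-\}$.

Let $N_R(C,\alpha)$ be the least number of users with which some such protocol has expected error at most $\alpha$ for every $\mathcal D$ labeled by a concept in $C$. We allow $R=\infty$.

Write $\varphi(\mathcal D)$ for the mean of $\varphi$ under $\mathcal D$. A randomizer $\mathcal R$ has densities at most $e^\varepsilon$ relative to its output law on one fixed example. Hence, for a random pair $(\mathcal D,\mathcal D')$ independent of $\mathcal R$,

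$$
\mathbb E\,\mathrm{TV}(\mathcal R\mathcal D,\mathcal R\mathcal D')\le \frac{e^\varepsilon}{2}\sup_{\|\varphi\|_\infty\le1}\mathbb E\,|\varphi(\mathcal D)-\varphi(\mathcal D')|. \tag{1}
$$

### 2.2 Characterizing Sample Complexity

Earlier results fall into three groups.

(i) **Semidefinite characterizations.** The approximate $\gamma_2$ norm characterizes non-interactive agnostic learning and refutation, up to a factor $\log|C|$ and a change in accuracy [2, 3]. A related program characterizes realizable refutation and bounds realizable learning from above [3].

(ii) **Bounds for realizable learning.** Daniely and Feldman [4] give a lower bound by margin complexity for classes closed under negation. Dagan and Feldman [5] show that it can be exponentially loose. Feldman [7] characterizes adaptive SQ complexity by a dimension that optimizes over reference distributions.

(iii) **Hardness of other dimensions.** The VC and Littlestone dimensions are hard to approximate under a randomized exponential time hypothesis [8]. Both are at most $\log|C|$, so such results do not constrain characterizations with the slack allowed in (i).

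We rule out characterizations with much more slack than those in (i).

**Definition 2 (Efficient Characterization).** Let $Z=|C||X|$. A quantity $\Psi(C)$ *efficiently characterizes* $R$-round learning if it is computable in time $\mathrm{poly}(Z)$ and, for some constants $t\ge1$ and $\alpha_1,\alpha_2\in(0,1/2)$,

$$
N_R(C,\alpha_1)\le \Psi(C)^t Z^{o(1)},\qquad \Psi(C)\le (1+N_R(C,\alpha_2))^t Z^{o(1)}.
$$

Several of our tools have earlier sources. A key that is learned too late to be queried appears in the masked parities of [1]. Matching Fourier coefficients and then translating at random is the method of [5]. Fourier analysis by matrix rank, combined with univariate polynomials, is used in [9]. We also use the parabola of Erdős and Turán [10], hashed frequency estimates as in [11], and a realization argument in the style of Ho and Kalman [12].

## 3 Behavioral Auditing of Concepts

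### 3.1 Reduction Model

**Goals.** Our main result is the following theorem, proved in Sec. 4.

**Theorem 3.1 (Hardness for One Round).** *For every integer $t\ge1$ and every $\alpha\in(0,1/4)$, there is $\delta>0$ for which the following is NP-hard under deterministic reductions. Given the truth table of $C$ and an integer $S\ge Z^\delta$, distinguish*

$$
N_1(C,\alpha)\le S\qquad\text{from}\qquad N_1(C,\tfrac12-\alpha)>S^t.
$$

*This holds even under the promise that $N_2(C,\alpha)\le S$.*

**Corollary 3.2.** *Unless P = NP, one-round realizable learning has no efficient characterization.*

*Proof.* Given $\Psi$ as in Def. 2, increase $t$ to an integer. Apply the theorem with exponent $t(t+2)$ and $\alpha=\min\{\alpha_2,\frac12-\alpha_1,\frac15\}$. The first case gives $\Psi\le S^{t+o(1)}$, and the second gives $\Psi\ge S^{t+2-o(1)}$. Comparing $\Psi$ with $S^{t+1}$ decides all but finitely many instances. ∎

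**Access.** The reduction writes out the whole class. The learner knows the class and has unlimited computation, so the lower bound on users is information-theoretic.

**Assumptions.** We use the gap form of the Håstad–Zuckerman theorem [13, 14]. For every $\xi>0$, it is NP-hard to distinguish $v$-vertex graphs with clique number $\omega\le v^\xi$ from those with $\omega\ge v^{1-\xi}$.

Fix an integer $k\ge1$ and set

$$
D=2k(k+1),\quad m=2k+3,\quad n=2m+D,\quad d=n^2(2D-1),\quad \ell=6d.
$$

Add isolated vertices so that the graph $G$ has vertex set $\mathbb F=\mathbb F_p$, for a prime $p\in[v,2v]$. Taking $\xi=1/(2D)$, it is NP-hard to distinguish

$$
\omega(G)^D\le\sqrt p\qquad\text{from}\qquad\omega(G)\ge\sqrt p. \tag{2}
$$

Asymptotic notation refers to $p\to\infty$ with $k$, $\varepsilon$ and $\alpha$ fixed. We assume that $p$ is sufficiently large, since smaller instances can be solved directly. Put

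$$
\eta=p^{-2},\qquad \tau=p^{-D/2}=p^{-k(k+1)}.
$$

### 3.2 Constructing the Concept Class

Write $\mathbb F[z]_{<j}$ for the polynomials of degree less than $j$. The construction has three layers.

**Messages.** A message is a polynomial in $V=\mathbb F[z]_{<D}$. Evaluation at $0,\dots,D-1$ identifies messages with $D$-tuples of vertices.

**Matrices.** Let $\mathbb M$ be the $d$-dimensional space of $n\times n$ matrices over $\mathbb F[z]_{<2D-1}$. The encodings of a message $f$ are

$$
T_f=\{Y\in\mathbb M:\ \operatorname{rank}(Y(i)-f(i)I)=m\ \text{ for all } i\in\mathbb F\}.
$$

Subadditivity of rank gives

$$
Y\in T_f,\ b\ne f(i)\quad\Longrightarrow\quad\operatorname{rank}(Y(i)-bI)\ge n-m>m. \tag{3}
$$

In particular, the sets $T_f$ are disjoint.

**Keys.** Let $\mathbb A=\mathbb F[z]_{<\ell}$, and fix an irreducible polynomial $\Phi$ of degree $2d$. Let $\pi:\mathbb A\to\mathbb M$ be reduction modulo $\Phi$, followed by any linear surjection onto $\mathbb M$. The domain and its parabola are

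$$
X=\mathbb A\times\mathbb F[z]_{<2\ell-1},\qquad \Pi=\{(a,a^2):a\in\mathbb A\}.
$$

Distinct translates of $\Pi$ share at most one point. Indeed, a nonzero difference $(a-a',a^2-a'^2)$ has $a\ne a'$, so it determines $a+a'$. Since $p$ is odd, it determines both $a$ and $a'$.

**Definition 3 (The Class $C_G$).** A point $x$ *decodes to $f$ under the key* $w\in X$ if $x-w=(a,a^2)$ with $\pi a\in T_f$. For $w\in X$ and $u\in V$, let $c_{w,u}(x)=+$ exactly when $x$ decodes under $w$ to a message $f$ such that

$$
f\neq u,\qquad f(i)\text{ equals or is adjacent to }u(i)\quad\text{for } i=0,\dots,D-1.
$$

The class $C_G$ consists of all these concepts. We call $u$ the *withheld message*.

All dimensions are constant. Thus $Z=p^{O(1)}$, and exhaustive enumeration finds $\Phi$ and writes the truth table in polynomial time.

### 3.3 Bridging Audit and Membership

Fix a distribution labeled by $c_{w,u}$. Let $P(x)$ be the probability of the example $(x,+)$. Let $P(f)$ be the sum of $P(x)$ over the points that decode to $f$ under $w$. Note that $P(u)=0$.

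The *audit score* of a candidate key $w'=(w'_1,w'_2)$ is

$$
A(w')=\sum_{x}P(x)\Pr_{i\in\mathbb F}\big[(x_1(i)-w'_1(i))^2\neq x_2(i)-w'_2(i)\big].
$$

The *direction* of a message and the *audit table* are the vectors in $\mathbb R^{\mathbb F\times\mathbb F}$ given by

$$
\psi_f(i,b)=\mathbf 1[f(i)=b],\qquad M=\sum_f P(f)\psi_f .
$$

The table depends on the unknown key. The next lemma estimates it with queries that do not.

**Lemma 3.3 (Fixed-Query Audit).** *One round with $O(p^{2m+7}\log p)$ users produces estimates $\hat P(x)$, $\hat A(w')$ and $\hat M_{w'}$ for all $x,w'\in X$. With probability $1-O(1/p)$,*

$$
\|\hat P-P\|_\infty\le\eta,\qquad \|\hat A-A\|_\infty\le\eta,\qquad \|\hat M_w-M\|_\infty\le\eta,
$$

*where $w$ is the true key.*

*Proof.* Let $(g_\theta)$ be a finite family of functions on $X$. For a list of values $o=(o_\theta)$, define

$$
\mathrm{Eq}(o)=\sum_xP(x)\Pr_\theta[g_\theta(x)=o_\theta].
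$$

A user holding $(x,y)$ draws a uniform $\theta$ and a uniformly random sign function $H$ on the codomain. The user sends $\theta$, $H$, and a sign $s$ with mean

$$
\tanh(\varepsilon/2)\,\mathbf 1[y=+]\,H(g_\theta(x)).
$$

This is a valid randomizer. The variable $sH(o_\theta)/\tanh(\varepsilon/2)$ is bounded and has mean $\mathrm{Eq}(o)$. By Hoeffding's inequality, a group of $O(p^{2m+6}\log p)$ users estimates any $p^{O(1)}$ of these quantities within $p^{-m-3}$, except with probability $p^{-2}$.

We use $p+2$ groups. The first has $g(x)=x$ and estimates $P$.

The second has $g_i(x)=(x_1(i),x_2(i))$. The score $A(w')$ is the sum of $\mathrm{Eq}(o)$ over the lists $o_i=(w'_1(i)+b,\ w'_2(i)+b')$ with $b'\ne b^2$. Its estimation error is at most $p^2p^{-m-3}\le\eta$.

For each $i\in\mathbb F$, one more group has $g_\theta(x)=(\pi x_1)(i)\,\theta$, with $\theta\in\mathbb F^n$. Let $\hat M_{w'}(i,b)$ be $p^m$ times the estimate for $o_\theta=((\pi w'_1)(i)+bI)\theta$. Under the true key, a positive point has $Y=\pi(x_1-w_1)\in T_f$ for some $f$. Its contribution, per unit mass, is

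$$
p^m\Pr_\theta[(Y(i)-bI)\theta=0]=p^{\,m-\operatorname{rank}(Y(i)-bI)}.
$$

This equals $1$ if $b=f(i)$. Otherwise it is at most $p^{2m-n}\le p^{-3}$ by Eq. 3. The total error is at most $2p^{-3}\le\eta$. ∎

We read membership from a projection coefficient, similar to the one in [6]:

$$
\gamma(f)=\frac{\langle M,\psi_f\rangle}{\|\psi_f\|_2^2}.
$$

**Lemma 3.4 (Audit-Membership Transfer).** *For every message $f$,*

$$
P(f)\le\gamma(f)\le P(f)+D/p.
$$

*On the event of Lemma 3.3, replacing $M$ by $\hat M_w$ changes $\gamma(f)$ by at most $\eta$.*

*Proof.* We have $\|\psi_f\|_2^2=p$. Distinct messages agree at fewer than $D$ points, so $0\le\langle\psi_{f'},\psi_f\rangle<D$ for $f'\ne f$. Expanding $M$ gives the inequalities. The last claim holds because $\gamma(f)$ is an average of entries of $M$. ∎

Thus a coefficient above $D/p$ certifies that $f\ne u$. Rejecting an uncertified message costs about $D/p$ in error, and the learner pays this for every message that it suspects of being $u$.

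### 3.4 Constructing Decoys

Negative examples could reveal $u$ directly. We now show how to cancel their signal.

Fix a nontrivial additive character $\chi$ of $\mathbb F$. For a signed measure $\nu$ on $\mathbb M$ and a linear functional $\Gamma$ on $\mathbb M$, write

$$
\hat\nu(\Gamma)=\sum_Y\nu(Y)\chi(\Gamma(Y)).
$$

The *lift* $\nu^\uparrow$ gives mass $\nu(\pi a)|\mathbb M|/|\mathbb A|$ to $(a,a^2)\in X$. Lifting preserves total mass and nonnegativity. Under a random key, the Fourier coefficients of $\nu$ control everything that a fixed query can see.

**Lemma 3.5 (Query-Visible Displacement).** *For every $\varphi:X\to[-1,1]$ and uniform $w\in X$,*

$$
\mathbb E_w\Big|\sum_x\nu^\uparrow(x)\varphi(x+w)\Big|\le\|\hat\nu\|_\infty .
$$

*Proof.* See Appendix A. ∎

Let $\operatorname{rk}\Gamma$ be the rank of the bilinear form $(g,h)\mapsto\Gamma(gh^\top)$ on $V^n\times V^n$. The products $gh^\top$ span $\mathbb M$, so only $\Gamma=0$ has rank zero.

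Let $\mu_{f,j}$ be the law of $fI+\sum_{l=1}^jg_lh_l^\top$, where all $g_l,h_l$ are independent and uniform in $V^n$. Then

$$
\hat\mu_{f,j}(\Gamma)=\chi(\Gamma(fI))\,p^{-j\operatorname{rk}\Gamma}. \tag{4}
$$

Write $\mu_f=\mu_{f,m}$. A list of $m$ uniform vectors in $\mathbb F^n$ is dependent with probability at most $p^{m-n}$. Applying this to both lists at every evaluation point gives

$$
\mu_f(T_f)\ge1-2p^{m+1-n}\ge1-\tau. \tag{5}
$$

Functionals of low rank see few features of the message.

**Lemma 3.6 (Few Visible Directions).** *For $1\le e\le k$, let $\Lambda_e$ be the set of functionals $f\mapsto\Gamma(fI)$ on $V$ with $\operatorname{rk}\Gamma=e$. Then $|\Lambda_e|\le p^{2e}$.*

*Proof.* See Appendix B. ∎

**Lemma 3.7 (Decoys).** *There are nonnegative measures $Q$ and $(Q_u)_{u\in V}$ on $\mathbb M\setminus\bigcup_fT_f$, all of the same mass $\beta\le2\cdot4^k/p$, with the following property. The probability measures*

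$$
L_u=\frac{\mu_u+Q_u}{1+\beta},\qquad L=\frac{\mathrm{Unif}(\mathbb M)+Q}{1+\beta}
$$

*satisfy $\|\hat L_u-\hat L\|_\infty\le\tau$ for every $u$.*

*Proof.* For $1\le e\le k$, define the real polynomial

$$
q_e(y)=p^{-e(k+3)}\,y^k\prod_{\substack{0\le e'\le k\\ e'\ne e}}\frac{y-p^{-e'}}{p^{-e}-p^{-e'}}=\sum_{j=k}^{2k}q_{e,j}\,y^j .
$$

For $0\le e'\le k$, it satisfies $q_e(p^{-e'})=p^{-em}\mathbf 1[e'=e]$. Each numerator has coefficient $\ell_1$ norm at most $2$, and each denominator has absolute value at least $p^{-e}/2$. Hence $\sum_j|q_{e,j}|\le4^kp^{-3e}$.

Next, let

$$
\kappa_{u,e}(f)=\sum_{\lambda\in\Lambda_e}\chi(\lambda(u-f)).
$$

This is real because $\Lambda_e=-\Lambda_e$, and Lemma 3.6 gives $|\kappa_{u,e}|\le p^{2e}$. For $f$ uniform in $V$, orthogonality of characters gives

$$
\mathbb E_f[\kappa_{u,e}(f)\chi(\lambda(f))]=\chi(\lambda(u))\qquad(\lambda\in\Lambda_e). \tag{6}
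$$

Define

$$
\zeta_u=\sum_{e,j}q_{e,j}\,\mathbb E_f[\kappa_{u,e}(f)\mu_{f,j}],\qquad
Q=\sum_{e,j}|q_{e,j}|\,p^{2e}\,\mathbb E_f[\mu_{f,j}],\qquad Q_u=Q-\zeta_u .
$$

The bound on $\kappa_{u,e}$ makes $Q_u$ nonnegative. Since $q_e(1)=0$, the measure $\zeta_u$ has total mass zero. So $Q_u$ and $Q$ have a common mass $\beta\le4^k\sum_{e\ge1}p^{-e}\le2\cdot4^k/p$.

Let $Y$ lie in the support of $\mu_{f,j}$ with $j\le2k$. The matrix $Y(0)-bI$ has rank at most $2k<m$ if $b=f(0)$, and at least $n-2k>m$ otherwise. Hence $Y$ lies in no $T_{f'}$.

Finally, $(1+\beta)(L_u-L)=\mu_u-\zeta_u-\mathrm{Unif}(\mathbb M)$. We bound the Fourier coefficients of this measure in three cases.

- At $\Gamma=0$, the coefficient is zero because the total mass is zero.
- If $1\le\operatorname{rk}\Gamma=e\le k$, Eq. 4 and Eq. 6 give $\hat\zeta_u(\Gamma)=p^{-em}\chi(\Gamma(uI))=\hat\mu_u(\Gamma)$. The coefficient is again zero.
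- If $\operatorname{rk}\Gamma>k$, Eq. 4 gives $|\hat\mu_{f,j}(\Gamma)|\le\tau$ for all $j\ge k$. The coefficient has absolute value at most $(1+\beta)\tau$. ∎

## 4 Evaluation of the Reduction

### 4.1 Setup

We now prove Theorem 3.1. Take $k=18t$, and map $G$ to the class $C_G$ and the integer

$$
S=p^{2m+8}=p^{4k+14}.
$$

Then $S\ge Z^\delta$ for a constant $\delta>0$, and $S^t\le p^{k^2}$. We treat the two cases of Eq. 2 in turn.

### 4.2 Results on Graphs with Small Cliques

Suppose that $\omega(G)^D\le\sqrt p$. The learner runs the audit of Lemma 3.3, which uses $o(S)$ users. We condition on its success, at a cost of $O(1/p)$ in expected error.

A key $w'$ *passes* if $\hat A(w')\le\eta$. The true key passes because $A(w)=0$.

**Several keys pass.** Then some $w'\ne w$ has $A(w')\le2\eta$. A point outside $w'+\Pi$ violates the audited identity at half or more of the evaluation points, because that identity has degree below $2\ell\le p/2$. So the positive mass outside $(w+\Pi)\cap(w'+\Pi)$ is at most $4\eta$. This intersection contains at most one point.

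The learner accepts exactly the points with $\hat P(x)>\eta$. It makes no false positives, and its error is at most $6\eta$.

**One key passes.** The learner now knows $w$ and can decode any point. For $0\le i<D$, define

$$
B_i=\{b:\hat M_w(i,b)>\eta\},\qquad
K_i=\{b\in B_i: b\text{ is adjacent to every other vertex of }B_i\}.
$$

Each $K_i$ is a clique. Call $f$ *seen* if $f(i)\in B_i$ for all $i<D$, and *suspect* if $f(i)\in K_i$ for all $i<D$. There are at most $\omega(G)^D\le\sqrt p$ suspects.

Every $b\in B_i$ has $M(i,b)>0$, so it equals or is adjacent to $u(i)$. Consequently, every seen message other than $u$ is labeled positive. Also, if $u$ is seen, then it is suspect.

Let $\hat\gamma$ be the coefficient computed from $\hat M_w$. The learner accepts $x$ exactly when it decodes to a seen message $f$ such that

$$
f\text{ is not suspect}\qquad\text{or}\qquad\hat\gamma(f)>D/p+\eta .
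$$

Since $P(u)=0$, Lemma 3.4 shows that $u$ is never accepted. Hence there are no false positives.

Each value outside $B_i$ has $M(i,b)\le2\eta$, so unseen messages have positive mass at most $2Dp\eta=2D/p$. By Lemma 3.4, each rejected suspect has positive mass at most $D/p+2\eta$. The error is therefore at most

$$
2D/p+\sqrt p\,(D/p+2\eta)=O(p^{-1/2}).
$$

This proves $N_1(C_G,\alpha)\le S$.

**Two rounds suffice for every graph.** The case of several passing keys did not use the clique bound. If one key passes, a second round estimates the *negative* mass of every decoded message within $\eta$. This uses the equality estimator from Lemma 3.3 with the labels exchanged.

The learner accepts the seen messages whose estimated negative mass is at most $\eta$. All seen positive messages are accepted, and $u$ is accepted only if its negative mass is at most $2\eta$. The expected error is $O(1/p)$, so $N_2(C_G,\alpha)\le S$ for every $G$.

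### 4.3 Results on Graphs with a Large Clique

Suppose that $G$ has a clique $K$ of size at least $\sqrt p$. Let

$$
U=\{f\in V:f(0),\dots,f(D-1)\in K\},\qquad\text{so that } |U|\ge1/\tau.
$$

Draw $w\in X$ and $u\in U$ independently and uniformly. Let $\mu_f^\circ$ be $\mu_f$ conditioned on $T_f$, and let $\bar\mu=\mathbb E_{f\in U}\,\mu_f$.

We define three distributions on labeled examples. Each draws a uniform label, samples from the lift of the measure shown below, and adds $w$.

| Distribution | Label $+$ | Label $-$ |
|---|---|---|
| $\mathcal D_{w,u}$ | $\mathbb E_{f\in U\setminus\{u\}}\,\mu_f^\circ$ | $(\mu_u^\circ+Q_u)/(1+\beta)$ |
| $\mathcal D'_{w,u}$ | $\bar\mu$ | $L_u$ |
| $\mathcal D_w$ | $\bar\mu$ | $L$ |

The first distribution is labeled by $c_{w,u}$. Indeed, messages in $U\setminus\{u\}$ are positive, $u$ is negative, and decoys decode to no message. The other two distributions serve only the analysis.

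By Eq. 5 and $|U|\ge1/\tau$, we have $\mathrm{TV}(\mathcal D_{w,u},\mathcal D'_{w,u})\le2\tau$. Lemmas 3.5 and 3.7 compare the second distribution with the third. For every fixed $\varphi$ bounded by $1$, we obtain

$$
\mathbb E_{w,u}|\varphi(\mathcal D_{w,u})-\varphi(\mathcal D_w)|\le4\tau+\tau/2\le5\tau. \tag{7}
$$

Consider a one-round protocol with $s\le p^{k^2}$ users, and condition on its public coins. Its randomizers are then fixed and independent of $(w,u)$. This is the only place where we use non-interactivity. By Eq. 1 and Eq. 7, its transcripts under $\mathcal D_{w,u}$ and $\mathcal D_w$ are at expected total variation distance at most $3e^\varepsilon s\tau$.

Under $\mathcal D_w$, the output $h$ is independent of $u$ given $w$. Let $a$ be the probability that $h$ accepts a point drawn from $w+\bar\mu^\uparrow$. Since $\mathbb E_uL_u\ge\bar\mu/(1+\beta)$, the error of $h$ on $\mathcal D'_{w,u}$, averaged over $u$, is at least

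$$
\frac{1-a}{2}+\frac{a}{2(1+\beta)}\ge\frac1{2(1+\beta)}.
$$

Therefore, when the protocol is run and evaluated on $\mathcal D_{w,u}$, its average expected error is at least

$$
\frac1{2(1+\beta)}-2\tau-3e^\varepsilon s\tau=\frac12-O(1/p).
$$

Some pair $(w,u)$ attains this bound. Hence $N_1(C_G,\frac12-\alpha)>p^{k^2}\ge S^t$, which completes the proof of Theorem 3.1. ∎

## 5 Discussion and Future Work

### 5.1 From One Round to Many

The classes $C_G$ are easy in two rounds, so more rounds require a different reduction. This one needs no decoys.

**Theorem 5.1 (Hardness with Interaction).** *For every integer $t\ge1$ and every $\alpha\in(0,1/4)$, there is $\delta>0$ such that, given $C$ and $S\ge Z^\delta$, it is NP-hard to distinguish*

$$
N_2(C,\alpha)\le S\qquad\text{from}\qquad N_\infty(C,\tfrac12-\alpha)>S^t.
$$

*Proof.* See Appendix C. ∎

Since $N_R$ is nonincreasing in $R$, Corollary 3.2 extends to every $R\in\{1,2,\dots,\infty\}$.

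The gaps survive polynomial overhead and small additive changes in error. By the simulations of [1], they also hold for non-adaptive and adaptive SQ learning, where the complexity is the least $q$ such that $q$ queries of tolerance $1/q$ suffice. In particular, unless P = NP, no dimension that characterizes distribution-free SQ learning, such as that of [7], can be approximated within a polynomial in polynomial time.

The results also hold for PAC guarantees with constant error $\alpha_0$ and constant failure probability $\beta_0$, whenever $\alpha_0+\beta_0<1/2$. The upper bounds follow from Markov's inequality. The lower bounds follow because such a learner has expected error at most $\alpha_0+\beta_0$.

### 5.2 Towards Tractable Special Cases

Our one-round reduction treats the two labels differently, and its learner is improper. It does not cover classes closed under negation or proper learning. Whether either restriction admits an efficient characterization is left for future work.

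## 6 Conclusion

**Contributions.** We prove that realizable learning under non-interactive LDP has no efficiently computable characterization unless P = NP. This separates it from agnostic learning and from refutation, and rules out extending the semidefinite characterizations of [2, 3] to it. The same conclusion holds for any number of rounds and for statistical queries.

**Limitations.** The results concern worst-case classes, and the polynomial running time of each reduction depends on the gap exponent $t$. They do not exclude characterizations by quantities that are hard to compute. Our interactive model queries each user once, and we make no claim about fully interactive protocols.

## Appendix A: Proof of Lemma 3.5

By Cauchy–Schwarz and Parseval's identity, it suffices to bound every Fourier coefficient of $\nu^\uparrow$ by $\|\hat\nu\|_\infty$.

Fix a character of $X$, given by linear functionals $(\lambda,\lambda')$. Fourier inversion on $\mathbb M$ writes its coefficient as

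$$
\sum_\Gamma\hat\nu(\Gamma)\,g(\Gamma),\qquad
g(\Gamma)=\mathbb E_{a\in\mathbb A}\,\chi\big(\lambda(a)-\Gamma(\pi a)+\lambda'(a^2)\big).
$$

We show that $\sum_\Gamma|g(\Gamma)|\le1$.

Let $W$ be the kernel and $r$ the rank of the symmetric form $(a,b)\mapsto\lambda'(ab)$ on $\mathbb A$. Since $p$ is odd and $\lambda'(b^2)=0$ for $b\in W$,

$$
\begin{aligned}
|g(\Gamma)|^2&=\mathbb E_{a,b}\,\chi\big(\lambda(b)-\Gamma(\pi b)+\lambda'(b^2)+2\lambda'(ab)\big)\\
&=p^{-r}\,\mathbf 1[\Gamma\circ\pi=\lambda\text{ on }W].
\end{aligned}
$$

If $r\ge2d$, then $\sum_\Gamma|g(\Gamma)|\le p^dp^{-r/2}\le1$. If $r<2d$, it suffices to prove that $\pi W=\mathbb M$, because then at most one $\Gamma$ contributes.

Since $W$ has codimension $r$, it contains a nonzero polynomial $\sigma$ of degree at most $r$. We claim that $\sigma z^i\in W$ for all $i<2d$.

Otherwise, there is a least $s\le2d+\ell-2$ with $\lambda'(\sigma z^s)\ne0$. Since $\sigma\in W$, we have $s\ge\ell$. For $0\le i,j\le r$, put

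$$
a_i=\sigma z^{s-\ell+1+i},\qquad b_j=z^{\ell-1-j}.
$$

These polynomials lie in $\mathbb A$, because $\deg a_i\le2r+2d-1<\ell$. The entry $\lambda'(a_ib_j)=\lambda'(\sigma z^{s+i-j})$ is zero for $i<j$ and nonzero for $i=j$. So the form has rank at least $r+1$, a contradiction. This proves the claim.

Finally, $\deg\sigma<2d$, so $\sigma$ is invertible modulo the irreducible polynomial $\Phi$. The polynomials $\sigma z^i$ with $i<2d$ therefore span $\mathbb F[z]/(\Phi)$. Hence $\pi W=\mathbb M$. ∎

## Appendix B: Proof of Lemma 3.6

For $0\le s\le2D-2$, let $\Gamma_s\in\mathbb F^{n\times n}$ have entries $\Gamma(z^sE_{ij})$, where $E_{ij}$ are the matrix units. Then $e=\operatorname{rk}\Gamma$ is the rank of the block Hankel matrix $(\Gamma_{i+j})_{0\le i,j<D}$.

The functional $f\mapsto\Gamma(fI)$ is determined by the sequence $(\operatorname{tr}\Gamma_s)_{s<D}$. We show that this sequence satisfies a monic linear recurrence of order $e$. There are $p^e$ such recurrences and $p^e$ initial segments, which gives the lemma.

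The spans of the initial block rows form an increasing chain of dimension at most $e<D$. So for some $0\le a\le e$, block row $a$ lies in the span of the earlier rows. That is, there are matrices $C_i$ with

$$
\Gamma_{a+s}=\sum_{i<a}C_i\Gamma_{i+s}\qquad(0\le s<D).
$$

If $a=0$, the sequence is zero and we are done.

Otherwise, let $Y_s$ be the vertical stack of $\Gamma_s,\dots,\Gamma_{s+a-1}$. For the block companion matrix $B$ of this recurrence, $Y_s=B^sY_0$ for $s<D$.

Let $E_j$ be the column span of $Y_0,\dots,Y_{j-1}$. For $j\le D$, it has dimension at most $e$, because these columns form a submatrix of the Hankel matrix. Hence $E_j=E_{j+1}$ for some $j\le e$. This space is $B$-invariant and contains the columns of $Y_0$.

Apply Cayley–Hamilton on this space, and multiply the resulting polynomial by a power of $z$ if necessary. We obtain a monic polynomial $\sigma$ of degree $e$ with $\sigma(B)Y_0=0$. Thus

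$$
\sum_{i=0}^e\sigma_iY_{s+i}=0\qquad(s+e<D).
$$

Taking the trace of the top block gives the recurrence. ∎

## Appendix C: Proof of Theorem 5.1

We combine the consistency graph of [16] with parities. We use two published results.

- **PCP theorem [15].** For some constant $g>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a $g$ fraction of the clauses. By duplicating clauses and halving $g$, we may assume that there are $J=2^j$ clauses.
- **Linear-degree extractors [14].** For all constants $\xi\in(0,1)$ and $g>0$, there is a polynomial-time map $\mathrm{Ext}$ with a $b$-bit input, $O(b)$ possible seeds and at least $\xi b/2$ output bits, with the following property. If the input has min-entropy at least $\xi b$ and the seed is uniform, then the output is within total variation $g/3$ of uniform.

**Construction.** Take $\xi=1/(9t+1)$, $b=\lceil2j/\xi\rceil$ and $S=J^9$. Truncate the output of $\mathrm{Ext}$ to $j$ bits. Each string $r\in\mathbb F_2^b$ then selects $O(b)$ clauses, one for each seed. Any set of at least $2J^2\ge2^{\xi b}$ strings selects at least a $1-g/3$ fraction of all clauses.

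A point is a pair $(r,a)$, where $a$ assigns the variables of the clauses selected by $r$ and satisfies those clauses. If there are no points, the formula is unsatisfiable and we output a trivial class. Otherwise, each point also indexes a concept:

$$
c_{r,a}(r',a')=+\iff a\text{ and }a'\text{ agree on their common variables, and }\langle r,r'\rangle=0.
$$

The truth table has size $2^{O(b)}=J^{O(1)}$ and can be written in polynomial time.

**Satisfiable formulas.** Fix a satisfying assignment. Its restrictions give one point for each string, and on these points the class contains all $2^b$ parities. Let $\mathcal D_r$ be uniform on these points and labeled by parity $r$. Let $\mathcal D_*$ have the same marginal and independent uniform labels.

For $\|\varphi\|_\infty\le1$, Parseval's identity gives

$$
\mathbb E_r|\varphi(\mathcal D_r)-\varphi(\mathcal D_*)|\le2^{-b/2}.
$$

Couple the two executions user by user, and apply Eq. 1 at histories drawn under $\mathcal D_*$. These histories are independent of $r$. With $s\le S^t$ users, the expected distance between the transcripts is at most $se^\varepsilon2^{-b/2}=O(1/J)$.

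A hypothesis independent of $r$ has average error at least $(1-2^{-b})/2$. Hence $N_\infty(C,\frac12-\alpha)>S^t$ for large $J$.

**Formulas far from satisfiable.** Put $\eta'=J^{-3}$. In the first round, for each of the at most $6J$ literals, estimate within $\eta'$ the mass of positive examples that contain it. Call a literal *seen* if its estimate exceeds $\eta'$.

Call a point *typical* if all literals of its assignment are seen. Call a concept *plausible* if no seen literal contradicts its assignment. The target is plausible, so it labels typical points by its parity alone. Atypical points have positive mass at most $12J\eta'$, and the learner rejects them.

Let $R_1$ be the set of strings of typical points, and $R_2$ the set of strings of plausible concepts. We claim that one of these sets has fewer than $2J^2$ elements.

Otherwise, at least a $1-2g/3$ fraction of the clauses is selected by both sets. Consider a variable in such a clause. A typical point supplies a seen literal for it, and a plausible concept rules out two. Set every such variable according to its unique seen literal. This assignment agrees with a typical point on each of these clauses, and so satisfies them all. That contradicts the gap $g$.

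The second round depends on which set is small.

- If $|R_2|<2J^2$, estimate within $\eta'$ the error on typical points of each parity in $R_2$, and use the best one.
- If $|R_1|<2J^2$, estimate within $\eta'$ the positive mass of typical points for each string in $R_1$. Accept the typical points whose string has an estimate above $\eta'$.

In both cases the error is $O(1/J)$. We estimate $O(J^2)$ bounded statistics in total. Randomized response does this with $O(J^8\log J)\le S$ users and failure probability $O(1/J)$. Thus $N_2(C,\alpha)\le S$ for large $J$. ∎
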